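# THE EULER SCHEME IS NEARLY OPTIMAL AMONG TRANSPOSE-FREE METHODS FOR THE INVARIANT LAW OF LARGE ELLIPTIC STOCHASTIC DIFFERENTIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let an Itô system in $\mathbb R^d$ have a Lipschitz drift $b$, with $|b(0)|=O(\sqrt d)$, and a bounded, uniformly elliptic diffusion matrix $\sigma$ which is Lipschitz for the Hilbert–Schmidt norm. With no further smoothness, we show that the Euler scheme started at the origin has, in finite time, a weak error at most
$$C\sqrt d\,h\log(1/h)$$
on 1-Lipschitz functions $f$, where $C$ does not depend on $d$. If the system is also dissipative and contracts exponentially in Wasserstein distance, the same bound holds for the invariant law $\mu$. For $2\le K\le c\sqrt d$, $K$ steps then give $\int f\,d\mu$ with mean error at most $C\sqrt d\,(\log K)^2/K$.

In this range of $K$, the rate is optimal up to the logarithms among methods which evaluate $b$ and products $\sigma(x)\xi$, but not products with the transpose $\sigma^*$. Any randomized adaptive method using $K$ such evaluations, and at most $\exp(cd/K^2)$ values of $f$, has error at least $c\sqrt d/K$ on some smooth system of the class.

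## 1 Introduction

Let $(X_t(x))$ be the solution in $\mathbb R^d$ of the Itô system
$$X_t=x+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s,\tag{1}$$
and suppose that it has a unique invariant law $\mu$.

Talay [17] proposed to compute $\int f\,d\mu$ by averaging $f$ along one trajectory of a discretization scheme, because the stationary Fokker–Planck equation is out of reach when $d$ is large. He proved that second order schemes keep their order for this purpose. He also observed that a higher order would be expensive, and left open the choice of the number of steps. His constants depend on $d$ in an unspecified way. They therefore do not tell whether a high order pays for the large systems which motivate the method. We study this question when $\sigma$ depends on the state.

Three lines of earlier work bear on it.

*Fixed dimension.* The Euler scheme has weak order one for smooth coefficients (Talay & Tubaro [18]). Alfonsi, Jourdain & Kohatsu-Higa [1] obtain this order in Wasserstein distance, up to a logarithm, for elliptic coefficients with two bounded derivatives. Pagès & Panloup [15] obtain nearly this order for the invariant law, with smoother coefficients. For Lipschitz coefficients, the results of Mikulevičius & Platen [13] and Konakov & Menozzi [8] do not go beyond order $1/2$.

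*Dependence on $d$.* For a Lipschitz $\sigma$, mean-square analysis gives an error $\sqrt{dh}$, hence about $d/\varepsilon^2$ steps for an accuracy $\varepsilon$ (see Li, Wu, Mackey & Erdogdu [11]). Sharper results concern a constant $\sigma$ and a gradient drift. Examples are the bound $\sqrt d\,h$ of Li, Zha & Tao [10], under a condition on third derivatives, and the study of midpoint methods by Chen, Chewi, Lu & Zhang [4].

*Lower bounds.* Clark & Cameron [6] showed that the mean-square order of the Euler scheme cannot be improved in general from the Brownian increments alone. This does not restrict approximation in law. For well-conditioned gradient systems with constant $\sigma$, there are lower bounds logarithmic in $d$ (Chewi et al. [5], OpenAI [14]). According to [14], $d^{o(1)}$ evaluations suffice there for a fixed accuracy.

We prove two results. First, the Euler scheme has weak error $\sqrt d\,h\log(1/h)$ for elliptic systems whose coefficients are only Lipschitz. We have not found this order in the literature even for fixed $d$. For the distance $\mathcal W_1$, it lowers the number of steps from $d/\varepsilon^2$ to $\sqrt d/\varepsilon$, up to logarithms.

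Second, at fixed accuracy no method which uses the same kind of information can improve the exponent $1/2$ of $d$. This covers extrapolation, multilevel methods and control variates. The obstacle is the vector $\sum_j\partial\sigma_j\,\sigma_j$, which appears in the Milshtein and second order Taylor schemes of [17]. It is a trace, and $K$ evaluations determine it only up to a variance $1/K$ per coordinate, as with Hutchinson's estimator [7]. We build a system in which this variance can be neither avoided nor compensated.

The plan is the following.

- Section 2 defines the scheme and the methods with which it is compared.
- Section 3 contains the hypotheses and the theorems.
- Section 4 draws the consequences for the cost.
- Sections 5, 6 and 7 contain the proofs.

## 2 Discretization Methods

### 2.1 Notations

- $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. For a matrix it is thus the Hilbert–Schmidt norm, and $A:B$ is the associated scalar product. The operator norm is $|\cdot|_{op}$.
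- For a function $F$ with values in a Euclidean space, $\|F\|=\sup_x|F(x)|$, and $DF$ is the tensor of its first derivatives.
- $a=\sigma\sigma^*$, $\;L=b\cdot\nabla+\frac12a:D^2$, $\;P_tf(x)=Ef(X_t(x))$, and $\rho(x)=\sqrt d+|x|$.
- $\mathcal W_1(\nu,\nu')$ is the supremum of $\int f\,d(\nu-\nu')$ over 1-Lipschitz $f$, and $d_{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$. In these distances a random variable stands for its law.

### 2.2 Euler scheme

Set
$$Y_t(x)=x+tb(x)+\sigma(x)W_t,\qquad Q_tF(x)=EF(Y_t(x)).$$
The Euler scheme is the Markov chain with kernel $Q_h$:
$$\overline X_{p+1}=\overline X_p+hb(\overline X_p)+\sigma(\overline X_p)(W_{(p+1)h}-W_{ph}).\tag{2}$$

### 2.3 Transpose-free methods

An *evaluation of the system* consists in choosing $x$ and $\xi$, and receiving $b(x)$ and $\sigma(x)\xi$. Receiving instead their derivatives of some order $k$ in $x$, along $k$ chosen directions, also counts as one evaluation.

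**Definition.** A *transpose-free method* is a sequence of everywhere defined measurable rules. From a random seed and the previous answers, they choose evaluations of the system, points at which $f$ is evaluated, and finally an output. No other computation is charged.

A step of (2) costs one evaluation. The whole matrix $\sigma(x)$ costs one evaluation per column. The second order schemes of [17], and the economical Runge–Kutta schemes of [3, 16], are transpose-free methods whose cost per step grows with the number of columns. A product $\sigma(x)^*\xi$ is not available at unit cost.

### 2.4 One example

Take $b(x)=-x$ and $\sigma=\sqrt2\,I$. As in [17, Section 2.5], $\mu=\mathcal N(0,I)$, and the invariant law of (2) is $\mathcal N(0,(1-h/2)^{-1}I)$. For $f(x)=|x|$ the two integrals differ by at least $c\sqrt d\,h$. Thus only the logarithm could be removed from the bound (5) below.

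## 3 Main Results

### 3.1 Hypotheses

Let $\Lambda\ge1$ and $\beta>0$. For all $x,y$ we suppose:

**(H1)** $|b(x)-b(y)|+|\sigma(x)-\sigma(y)|\le\Lambda|x-y|$, and $|b(0)|\le\Lambda\sqrt d$.

**(H2)** $\Lambda^{-1}I\le a(x)\le\Lambda I$.

For the invariant law we also suppose:

**(H3)** $x\cdot b(x)\le\Lambda d-\beta|x|^2$, and $\mathrm{Lip}(P_tf)\le\Lambda e^{-\beta t}\,\mathrm{Lip}(f)$ for all $t\ge0$ and all Lipschitz $f$.

The second part of (H3) is a quantitative form of the decay of the gradient in [17, Theorem 3.4]. Under (H1), synchronous coupling gives (H3), with modified constants independent of $d$, as soon as
$$2(x-y)\cdot(b(x)-b(y))+|\sigma(x)-\sigma(y)|^2\le-2\beta|x-y|^2.\tag{3}$$

Under (H1)–(H3), the Lyapunov function $|x|^2$ gives an invariant law $\mu$ with $\int|x|^2d\mu\le Cd$. The contraction makes it unique.

### 3.2 Statement of the Theorems

**Theorem 3.1.** *Suppose (H1) and (H2). For every $T>0$ there is $C$, depending only on $\Lambda$ and $T$, such that for $\overline X_0=x$, $0<h\le\frac12$ and $nh\le T$,*
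$$\mathcal W_1\big(\overline X_n,X_{nh}(x)\big)\le C\,(\sqrt d+|x|)\,h\log(1/h).$$

**Theorem 3.2.** *Suppose (H1)–(H3). Let $\overline X_0=0$, let $0<h\le h_0=\min(\frac12,\frac{\beta}{2\Lambda^2})$, and let $f$ be 1-Lipschitz. The following holds with $C$ depending only on $\Lambda$ and $\beta$.*

*1. For all $n$,*
$$\mathcal W_1(\overline X_n,\mu)\le C\sqrt d\,\big(h\log(1/h)+e^{-\beta nh}\big).\tag{4}$$
*The scheme is ergodic, and almost surely*
$$\Big|\int f\,d\mu-\lim_{N\to\infty}\frac1N\sum_{p=1}^Nf(\overline X_p)\Big|\le C\sqrt d\,h\log(1/h).\tag{5}$$

*2. If $N$ is a positive multiple of $\lceil1/h\rceil$, then*
$$E\Big|\int f\,d\mu-\frac1N\sum_{p=n}^{n+N-1}f(\overline X_p)\Big|\le C\sqrt d\,\big(h\log(1/h)+e^{-\beta nh}\big)+\frac C{\sqrt{Nh}}.$$

*3. Let $h=2^{-J}$ with $J$ an integer. From $\overline X_n$, make $2^{J-j}$ Euler steps of size $2^{-j}h$, successively for $j=0,\dots,J$. This adds fewer than $2/h$ steps, and the final point $Z$ satisfies*
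$$d_{TV}(Z,\mu)\le C\sqrt d\,\big(h\log^2(1/h)+e^{-\beta nh}\big).$$

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $1\le K\le c\sqrt d$, and consider a transpose-free method which makes at most $K$ evaluations of the system.*

*1. If the method outputs a point $Z$, there is a system for which*
$$d_{TV}(Z,\mu)\ge\tfrac34\qquad\text{and}\qquad\mathcal W_1(Z,\mu)\ge c\sqrt d/K.$$

*2. If the method uses at most $\exp(cd/K^2)$ values of $f$ and outputs a number $\widehat I$, there are a system and a smooth bounded 1-Lipschitz $f$ for which*
$$E\Big|\widehat I-\int f\,d\mu\Big|\ge c\sqrt d/K.$$

*These systems satisfy (H1)–(H3) and (3) with $\Lambda=7$ and $\beta=\frac12$. Their drift is a fixed linear map. Their matrix $\sigma$ is smooth, and $|D^k\sigma(x)[v_1,\dots,v_k]|\le C_k|v_1|\cdots|v_k|$ for all $k\ge1$, with $C_k$ independent of $d$.*

## 4 Cost of the Computation

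### 4.1 Choice of h and N

Let $0<\varepsilon\le\frac12$ and $\ell=\log(2d/\varepsilon)$. By Theorem 3.2, the ergodic average has mean error at most $\varepsilon$ for
$$h\asymp\frac{\varepsilon}{\sqrt d\,\ell},\qquad n\asymp\frac\ell h,\qquad N\asymp\frac1{\varepsilon^2h},$$
with constants depending only on $\Lambda$ and $\beta$. In particular, the averaging time $Nh$ does not depend on $d$.

One sample within $\varepsilon$ of $\mu$ costs $O(\sqrt d\,\ell^2/\varepsilon)$ steps for $\mathcal W_1$, and $O(\sqrt d\,\ell^3/\varepsilon)$ steps in total variation.

### 4.2 Optimality

Fix $\Lambda\ge7$ and $\beta\le\frac12$. Let $e(K,d)$ be the infimum, over the methods of Theorem 3.3(2), of the worst mean error over all systems satisfying (H1)–(H3) and all 1-Lipschitz $f$.

**Corollary 4.1.** *For $2\le K\le c\sqrt d$,*
$$c\,\frac{\sqrt d}K\le e(K,d)\le C\,\frac{\sqrt d\,(\log K)^2}K.$$

*Proof.* The lower bound is Theorem 3.3. For the upper bound, take $h=\log K/(\beta K)$ and output $f(\overline X_K)$. Apply (4) to the 1-Lipschitz function $|f-\int f\,d\mu|$, whose integral is at most $C$ by (20) below. If this $h$ exceeds $h_0$, then $K$ is bounded, and the output $f(0)$ suffices. □

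**Corollary 4.2.** *Suppose that a transpose-free scheme makes a bounded number of evaluations per step. Suppose that, for all $d$, all $h\le h_0$, all $n$ and all the smooth systems of Theorem 3.3, its iterates satisfy*
$$\mathcal W_1(Z_n,\mu)\le C\,(d^{\,q}h^p+d^{\,C}e^{-nh/C})$$
*with $p>0$ and $q\ge0$. Then $q\ge p/2$. In particular, no such scheme has error $\sqrt d\,h^p$ with $p>1$.*

*Proof.* Otherwise take $h=d^{-\kappa}$ with $q/p<\kappa<\frac12$, and $n=\lceil C'h^{-1}\log d\rceil$ with $C'$ large. The error tends to $0$ with $o(\sqrt d)$ evaluations, which contradicts Theorem 3.3. □

## 5 Proof of Theorem 3.1

### Preliminaries

In this Section, $C$ depends only on $\Lambda$ and $T$. We write $Q=Q_h$ and $s_k=(k+1)h$. All step indices $k$ satisfy $kh\le T$.

1. We may suppose that $b$, $\sigma$ and the test function $f$ are smooth, with bounded derivatives of every positive order. Indeed, mollified coefficients converge uniformly and eventually satisfy (H1) and (H2) with $2\Lambda$, and both laws then converge in $\mathcal W_1$. For such coefficients, $P_s$ preserves smoothness with bounded derivatives, locally uniformly in $s$ (Kunita [9]). These additional bounds serve only to justify differentiations.

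2. The hypotheses give $|\partial_va|\le C|v|$, $|a|\le\Lambda\sqrt d$ and $|b|\le\Lambda\rho$. From
$$E|Y_t(x)|^2=|x+tb(x)|^2+t\operatorname{tr}a(x)\tag{6}$$
we get $E\rho(\overline X_p)\le C\rho(x)$. This also holds for variable steps of total length at most $T$.

3. We use a singular Gronwall lemma. For nonnegative numbers $y_i$,
$$y_i\le As_i^{-1/2}+B+Ch\sum_{j<i}s_{i-1-j}^{-1/2}\,y_j\ \text{ for all }i\quad\Longrightarrow\quad y_i\le C'(As_i^{-1/2}+B).\tag{7}$$
To see this, substitute the inequality into itself once, use $\sum_{l<j<i}((i-j)(j-l))^{-1/2}\le\pi$, and apply the ordinary Gronwall lemma. The version with integrals is proved in the same way.

4. For $F$ with values in a Euclidean space, define the local variance and a seminorm by
$$V_tF=Q_t|F|^2-|Q_tF|^2,\qquad[F]_t=t^{-1/2}\sup_x\big(V_tF(x)\big)^{1/2}.$$

### Plan of the proof

The error is an integral of terms $E[(g(Y_t(y))-g(y))\cdot M(Y_t(y))]$, where $g$ is a coefficient and $M$ is a derivative of $P_sf$. The Cauchy–Schwarz inequality bounds them only by a multiple of $\sqrt{dh}$.

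Lemmas 5.1–5.3 give estimates of derivatives which do not depend on $d$. They adapt the local Poincaré inequalities and their reverse forms (Bakry, Gentil & Ledoux [2]).

Lemma 5.4 rewrites each term as $\frac t2\,a:DF(y)$, with $F$ bounded, plus an acceptable remainder. Pointwise, $a:DF$ is only bounded by $C\sqrt{d/t}$.

Lemma 5.5 shows that its mean along the scheme is much smaller. To prove this we transport $F$ backwards in time. This produces terms of the original type with an integrable weight, and (7) closes the estimate.

### 5.1 Estimates of derivatives

**Lemma 5.1.** *Let $0<t\le1$. If $F$ is bounded and measurable, then $Q_tF$ is of class $\mathcal C^1$ and*
$$|DQ_tF|^2\le Ct^{-1}V_tF.\tag{8}$$
*If $F$ is of class $\mathcal C^1$ with a bounded derivative, then*
$$V_tF\le\Lambda t\,Q_t|DF|^2,\qquad|DQ_tF-Q_tDF|\le\Lambda t\,|Q_tDF|+\Lambda\,(t\,V_tDF)^{1/2}.\tag{9}$$

*Proof.* Let $\zeta$ be a centred random vector with covariance at most $\lambda I$. Then any square-integrable random vector $\Phi$ satisfies
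$$|E[\Phi\otimes\zeta]|^2\le\lambda\,E|\Phi-E\Phi|^2.\tag{10}$$
This follows from the Cauchy–Schwarz inequality for each coordinate of $\Phi$, followed by a summation.

Let $\gamma_t(x,w)$ be the density of $\mathcal N(tb(x),ta(x))$. At $w=Y_t(x)-x$, set $R=-\nabla_w\log\gamma_t$ and $S=\nabla_x\log\gamma_t$. Both vectors are centred, $E(R\cdot v)^2\le\Lambda|v|^2/t$, and
$$E(S\cdot v)^2=t\,|a^{-1/2}\partial_vb|^2+\tfrac12\,|a^{-1/2}(\partial_va)a^{-1/2}|^2\le C|v|^2.\tag{11}$$
Since $DQ_tF=E[F(Y_t)\otimes(R+S)]$, inequality (10) gives (8).

The first part of (9) is the Gaussian Poincaré inequality. For the second, let $F$ be scalar and $|v|=1$. Then
$$\partial_vQ_tF-Q_t\partial_vF=t\,Q_t\nabla F\cdot\partial_vb+\partial_v\sigma:E[\nabla F(Y_t)\otimes W_t].$$
Use (H1) and (10), and take the supremum over $v$. Minkowski's inequality extends the bound to vector-valued $F$. □

In particular,
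$$\|DQ_tF\|\le C[F]_t,\qquad[F]_t\le\min\big(t^{-1/2}\|F\|,\;C\|DF\|\big).\tag{12}$$

Call a $\mathcal C^1$ vector field $F:\mathbb R^d\to\mathbb R^d$ *admissible* if $\|F\|\le1$ and $\|DF\|\le h^{-1/2}$.

**Lemma 5.2.** *Let $F$ be admissible, and set $M_k=DQ^kF$ and $E_k=M_{k+1}-QM_k$. Then*
$$\|M_k\|\le Cs_k^{-1/2},\qquad[M_k]_h\le Cs_k^{-1},\qquad\|E_k\|\le Chs_k^{-1}.$$

*Proof.* Let $G$ be of class $\mathcal C^1$ with a bounded derivative. By (9) and the Cauchy–Schwarz inequality,
$$|DQG|^2\le\big((1+\Lambda h)^2+\Lambda^2h\big)\big(|QDG|^2+V_hDG\big)\le(1+Ch)\,Q|DG|^2.$$
Therefore
$$|DQ^kG|^2\le C\,Q^k|DG|^2.\tag{13}$$
We also have the telescoping identity
$$Q^k|G|^2-|Q^kG|^2=\sum_{j<k}Q^jV_h(Q^{k-1-j}G).\tag{14}$$
For any bounded measurable $G$, each term on the right is at least $C^{-1}h|DQ^kG|^2$, by (8) and (13). Together with (12), this gives
$$\|DQ^kG\|\le C(kh)^{-1/2}\|G\|\quad(k\ge1),\qquad[Q^kG]_h\le Cs_k^{-1/2}\|G\|\quad(k\ge0).$$
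The first assertion follows.

Next, (9) gives $\|E_k\|\le\Lambda h(\|M_k\|+[M_k]_h)$. Fix $l$ and write
$$M_{l+i}=Q^iM_l+\sum_{j<i}Q^{i-1-j}E_{l+j}.$$
The numbers $y_i=[M_{l+i}]_h$ then satisfy
$$y_i\le Cs_l^{-1/2}s_i^{-1/2}+Ch\sum_{j<i}s_{i-1-j}^{-1/2}\big(s_l^{-1/2}+y_j\big).$$
By (7), $y_i\le C(s_ls_i)^{-1/2}$. The choice $l=\lfloor k/2\rfloor$, $i=k-l$ proves the second assertion, and the third follows from it. □

Put $\omega(s)=\min(h/s,\sqrt{h/s})$, so that $\int_0^T\omega\le Ch\log(1/h)$.

**Lemma 5.3.** *Let $f$ be 1-Lipschitz, $u_s=P_sf$ and $U_s=(\nabla u_s,D^2u_s)$. For $0<s\le T$ and $0<t\le h$,*
$$\|U_s\|\le Cs^{-1/2},\qquad t\,[U_s]_t\le C\omega(s)+Cs^{-1/2}h\log(1/h).$$

*Proof.* Let $G$ be smooth and vector-valued, with bounded derivatives. By (H1), $E|\partial_vX_s(x)|^2\le C|v|^2$. Working coordinate by coordinate, we get $|DP_sG|^2\le CP_s|DG|^2$. If $G$ is bounded, (H2) then gives
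$$P_s|G|^2-|P_sG|^2=\int_0^sP_q|(DP_{s-q}G)\sigma|^2\,dq\ge C^{-1}s\,|DP_sG|^2,$$
so that
$$\|DP_sG\|\le Cs^{-1/2}\|G\|.\tag{15}$$

Differentiating the Kolmogorov equation gives
$$DP_sG=P_sDG+\int_0^sP_q\,\mathcal RP_{s-q}G\,dq,\tag{16}$$
where $(\mathcal RG)v=DG\,\partial_vb+\frac12D^2G:\partial_va$. We have $|\mathcal RG|\le C(|DG|+|D^2G|)$: take the supremum over unit vectors $v$ for scalar $G$, and then sum the squares.

Apply (15) to each term of (16), and use the integral form of (7). We obtain $\|D^2P_sG\|\le Cs^{-1/2}\|DG\|$, which proves the first assertion. Combined with (15) at time $s/2$, it also gives $\|D^2P_sG\|\le Cs^{-1}\|G\|$. Hence, by (12),
$$t\,[DP_qG]_t\le C\omega(q)\|G\|.$$

Finally, (16) applied to $u_{s/2}$ shows that
$$D^2u_s=DP_{s/2}\nabla u_{s/2}+\int_0^{s/2}DP_q\,\mathcal Ru_{s-q}\,dq.$$
Here $\|\nabla u_{s/2}\|\le C$ and $\|\mathcal Ru_{s-q}\|\le Cs^{-1/2}$. This bounds $t[D^2u_s]_t$ as stated. Moreover $t[\nabla u_s]_t\le Chs^{-1/2}$, by (12). □

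### 5.2 The error over one step

**Lemma 5.4.** *Let $g$ and $M$ take values in the same Euclidean space. Suppose that $g$ is 1-Lipschitz and smooth with bounded derivatives, and that $M$ is bounded and continuous. For $0<t\le1$ there is a $\mathcal C^1$ vector field $F$ such that $\|F\|\le\|M\|$, $\|DF\|\le Ct^{-1/2}\|M\|$, and for all $y$*
$$\Big|E\big[(g(Y_t(y))-g(y))\cdot M(Y_t(y))\big]-\frac t2\,a(y):DF(y)\Big|\le Ct\rho(y)\big(\|M\|+[M]_t\big).$$

*Proof.* Put $\overline M=Q_tM$. We have $|Dg|_{op}\le1$, hence $|Dg|^2\le d$. By (9), the expectation differs from $(Q_tg-g)\cdot\overline M$ by at most
$$(V_tg)^{1/2}(V_tM)^{1/2}\le Ct\sqrt d\,[M]_t.$$

With summation over repeated indices, Itô's formula gives
$$Q_tg-g=\int_0^t\Big((Q_qDg)\,b+\tfrac12\,a_{kl}\,Q_q\partial_k\partial_lg\Big)dq.$$
The first term of the integrand has norm at most $\Lambda\rho$. For the second, we differentiate $Q_q\partial_lg(y)=\int\partial_lg(y+w)\gamma_q(y,w)\,dw$ and find
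$$a_{kl}\,Q_q\partial_k\partial_lg=a_{kl}\,\partial_kQ_q\partial_lg-E\big[Dg(Y_q)\,aS\big],$$
where $S$ is the vector in (11), taken at time $q$. The last expectation has norm at most $\Lambda E|S|\le C\sqrt d$.

Let $\Gamma=t^{-1}\int_0^tQ_qDg\,dq$, with columns $\Gamma_l$. Then $|\Gamma|_{op}\le1$, and we have shown that
$$\Big|Q_tg-g-\frac t2\,a_{kl}\,\partial_k\Gamma_l\Big|\le Ct\rho.$$
Define $F=\Gamma^*\overline M$. Then $\|F\|\le\|M\|$, and
$$a_{kl}\,\partial_k\Gamma_l\cdot\overline M=a:DF-(\Gamma a):D\overline M.$$
By (12), the last term is at most $C\sqrt d\,[M]_t$ in absolute value. This proves the main inequality.

It remains to bound $DF$. For a fixed vector $m$ we have $\|Dg^*m\|\le|m|$. So (12) gives
$$|D(\Gamma^*m)|\le\frac Ct\int_0^tq^{-1/2}|m|\,dq\le Ct^{-1/2}|m|.$$
Use this at $y$ with $m=\overline M(y)$, and add $|\Gamma^*D\overline M|\le Ct^{-1/2}\|M\|$. □

### 5.3 The mean of the trace

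Let $\overline X_0=x$, and define
$$\tau_p=\sup\big\{|E\,(a:DF)(\overline X_p)|\ :\ F\text{ admissible}\big\}.$$
This number is finite. For $0\le t\le h$, let $\overline X_{p,t}$ be the continuous interpolation
$$\overline X_{p,t}=\overline X_p+tb(\overline X_p)+\sigma(\overline X_p)(W_{ph+t}-W_{ph}).$$
The field of Lemma 5.4 becomes admissible after division by $C\|M\|\sqrt{h/t}$. Conditioning on $\overline X_p$, we therefore obtain, for $0<t\le h$,
$$\big|E\big[(g(\overline X_{p,t})-g(\overline X_p))\cdot M(\overline X_{p,t})\big]\big|\le Ch\|M\|\,\tau_p+C\rho(x)\big(h\|M\|+t[M]_t\big).\tag{17}$$

The next lemma plays the role of the estimate, obtained by Malliavin calculus in [1], of the last Brownian increment conditionally on the position of the scheme. It uses no bound on second derivatives of the coefficients.

**Lemma 5.5.** *We have $\tau_p\le C\rho(x)\big(s_p^{-1/2}+\log(1/h)\big)$.*

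*Proof.* Let $F$ be admissible, and use the notation of Lemma 5.2. For $0\le k\le p$, put
$$\phi_k=E\,(a:M_k)(\overline X_{p-k}).$$
We must bound $\phi_0$. At the other end, $|\phi_p|\le C\sqrt d\,s_p^{-1/2}$.

Let $k<p$ and $j=p-k-1$. Since $M_{k+1}=QM_k+E_k$, the Markov property gives
$$\phi_k-\phi_{k+1}=E\big[(a(\overline X_{j+1})-a(\overline X_j)):M_k(\overline X_{j+1})\big]-E\,(a:E_k)(\overline X_j).$$
Apply (17) with $t=h$, $M=M_k$, and $g$ a fixed multiple of $a$. With Lemma 5.2, this yields
$$|\phi_k-\phi_{k+1}|\le Chs_k^{-1/2}\tau_j+C\rho(x)\,hs_k^{-1}.$$
Sum over $k$ and take the supremum over $F$:
$$\tau_p\le C\rho(x)\big(s_p^{-1/2}+\log(1/h)\big)+Ch\sum_{j<p}s_{p-1-j}^{-1/2}\,\tau_j.$$
The conclusion follows from (7). □

### 5.4 End of the proof of Theorem 3.1

Let $f$ be 1-Lipschitz, and let $g=(b,\frac12a)$, which is $C$-Lipschitz. Itô's formula and the equation $\partial_su_s=Lu_s$ give
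$$Ef(\overline X_n)-P_{nh}f(x)=-\sum_{p<n}\int_0^hE\big[(g(\overline X_{p,t})-g(\overline X_p))\cdot U_s(\overline X_{p,t})\big]\,dt,$$
where $s=(n-p)h-t$. Note that $s_p\ge nh-s$. By (17) and Lemmas 5.3 and 5.5, the right side is bounded in absolute value by
$$C\rho(x)\int_0^{nh}\Big(\frac h{\sqrt{s(nh-s)}}+\frac{h\log(1/h)}{\sqrt s}+\omega(s)\Big)ds\le C\rho(x)\,h\log(1/h).\qquad\square$$

## 6 Proof of Theorem 3.2

Now $C$ depends only on $\Lambda$ and $\beta$. Put $m=\lceil1/h\rceil$, so that $1\le mh\le2$, and write $\mu f=\int f\,d\mu$.

The following consequences of (13), (15) and (11) survive the limit in the mollification. For $kh\le2$, $s\le2$ and $t\le1$,
$$\mathrm{Lip}(Q^kv)\le C\,\mathrm{Lip}(v),\quad\ \mathrm{Lip}(P_sv)\le\frac{C\|v\|}{\sqrt s},\quad\ \int|\gamma_t(x,w)-\gamma_t(y,w)|\,dw\le C|x-y|.\tag{18}$$

### 6.1 The discretization error

By (6), (H3) and the choice of $h_0$,
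$$E|\overline X_{p+1}|^2\le(1-\beta h)E|\overline X_p|^2+Chd.$$
Hence $\sup_pE|\overline X_p|^2\le Cd$.

Starting from the end, cut $\{0,\dots,n\}$ into blocks $[n_{i-1},n_i]$ of $m$ steps. The earliest block may be shorter. Then
$$Q^nf-P_{nh}f=\sum_iQ^{n_{i-1}}\big(Q^{n_i-n_{i-1}}-P_{(n_i-n_{i-1})h}\big)P_{(n-n_i)h}f.$$
By Theorem 3.1 and (H3), the term of index $i$, evaluated at $0$, is at most $C\sqrt d\,h\log(1/h)\,e^{-\beta(n-n_i)h}$ in absolute value. These bounds form a geometric series. Also $|P_{nh}f(0)-\mu f|\le C\sqrt d\,e^{-\beta nh}$. This proves (4).

The kernel $Q$ has a positive continuous density and the Lyapunov function $|x|^2$. The chain is therefore aperiodic and positive Harris recurrent (Meyn & Tweedie [12]). Its ergodic averages converge almost surely to the integral of $f$ for its invariant law. By the moment bound, this integral equals $\lim_nEf(\overline X_n)$. So (4) gives (5).

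### 6.2 The statistical error

The identity (14), the Gaussian Poincaré inequality and (18) give, for Lipschitz $v$,
$$Q^mv^2-(Q^mv)^2\le C\,\mathrm{Lip}(v)^2.\tag{19}$$
Letting $h\to0$, we obtain the same bound for $P_1$. Integrate it against $\mu$, apply it to each $P_kv$, and sum over $k\ge0$ using (H3):
$$\mathrm{Var}_\mu(v)\le C\,\mathrm{Lip}(v)^2.\tag{20}$$

Take $v=\sum_{k\ge0}(P_{kmh}f-\mu f)$. Then $\mathrm{Lip}(v)\le C$ and $f-\mu f=v-P_{mh}v$. Write $N=lm$, fix $0\le i<m$, and put $Z_j=\overline X_{n+i+jm}$. We have
$$\sum_{j<l}(f(Z_j)-\mu f)=v(Z_0)-v(Z_l)+\sum_{j<l}\big(v(Z_{j+1})-Q^mv(Z_j)\big)+\sum_{j<l}(Q^m-P_{mh})v(Z_j).$$
We bound the three parts in $L^1$.

- By (20), $E|v(Z_j)-\mu v|\le C+C\,\mathcal W_1(Z_j,\mu)$, and (4) controls this distance.
- The first sum on the right is a martingale, whose $L^2$ norm is at most $C\sqrt l$ by (19).
- The last sum has $L^1$ norm at most $Cl\sqrt d\,h\log(1/h)$, by Theorem 3.1.

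Divide by $l\ge Nh/2$ and average over $i$. This proves part 2.

### 6.3 Total variation

It suffices to consider a smooth, compactly supported $f$ with $\|f\|\le1$. We first treat a single step. For $t\le\frac12$, put $e(t)=\sup_x|Q_tf(x)-P_tf(x)|/\rho(x)$, and write
$$Q_t-P_t=(Q_t-Q_{t/2}^2)+(Q_{t/2}-P_{t/2})P_{t/2}+Q_{t/2}(Q_{t/2}-P_{t/2}).$$

Both $Q_t$ and $Q_{t/2}^2$ first move from $x$ to $Y=Y_{t/2}(x)$. They then add an increment of density $\gamma_{t/2}(x,\cdot)$ or $\gamma_{t/2}(Y,\cdot)$ respectively. By (18), the first term contributes at most $CE|Y-x|\le C\sqrt t\,\rho(x)$.

The second term contributes at most $C\sqrt t\log(1/t)\rho(x)$, by Theorem 3.1 and (18). Since $Q_{t/2}\rho\le(1+C\sqrt t)\rho$, we get
$$e(t)\le C\sqrt t\log(1/t)+(1+C\sqrt t)\,e(t/2).$$
For our fixed Lipschitz $f$, Theorem 3.1 shows that $e(t)\to0$ as $t\to0$. Iteration therefore gives $e(t)\le C\sqrt t\log(1/t)$.

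Now compare the added steps with the exact semigroup, block by block, as in Section 6.1. Block $j$ lasts a time $4^{-j}$.

- For $j<J$, the time remaining after the block is at least $4^{-j-1}$. By (18), the corresponding test function is $C2^j$-Lipschitz. By Theorem 3.1, the block contributes at most $C\sqrt d\,h\log(1/h)$.
- Block $J$ is one step of size $h^2$. It contributes at most $C\sqrt d\,e(h^2)$, which is of the same order.

With $T_*=\sum_{j\le J}4^{-j}\in[1,2]$, we obtain
$$|Ef(Z)-EP_{T_*}f(\overline X_n)|\le C\sqrt d\,h\log^2(1/h).$$
The function $P_{T_*}f$ is $C$-Lipschitz and has integral $\mu f$. An application of (4) ends the proof. □

## 7 Proof of Theorem 3.3

In this Section all constants are absolute, and $n=\lfloor d/3\rfloor$. By taking the constant $c$ of the Theorem small, we make $n/K^2$ as large as needed. We work in $\mathbb R^n\times\mathbb R^{2n}$, with points $z=(x,y)$. Any remaining coordinates follow independent copies of the example of Section 2.4.

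### Plan of the proof

We choose the system at random. Under its invariant law, $y$ is close to a quadratic function of $x$ plus an isotropic Gaussian vector. After $K$ evaluations, this quadratic function is still uncertain, with a variance of order at least $1/K$ in each direction of a hidden subspace. Every point which the method can name then has too much energy in that subspace.

### 7.1 The random system

Let $G_1,\dots,G_n$ be $n\times n$ matrices and $g_1,\dots,g_n$ real numbers, all entries being independent standard Gaussian variables. Put
$$A_j=\frac1n\Big(\frac{G_j+G_j^*}2+g_jI\Big).$$
For a symmetric matrix $B$, let $A(B)=(A_j:B)_{j\le n}\in\mathbb R^n$. Its coordinates are independent centred Gaussian variables with variance
$$q(B)=\frac{|B|^2+(\operatorname{tr}B)^2}{n^2}.$$
Write also $A[u,\xi]=(u\cdot A_j\xi)_{j\le n}$.

We use the standard net bounds for Gaussian arrays (Vershynin [19]). With probability at least $9/10$, the following three bounds hold together:

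- the trilinear form defined by $(G_j)$ has norm at most $C\sqrt n$;
- its three arrangements as $n\times n^2$ matrices have operator norm at most $Cn$;
- $|g|\le C\sqrt n$.

On this event $\mathcal G$, for all $u$,
$$|A[u,\cdot]|_{op}\le C|u|/\sqrt n,\qquad|A[u,\cdot]|\le C|u|.\tag{21}$$

Let $O:\mathbb R^n\to\mathbb R^{2n}$ be a uniformly distributed linear isometry, independent of $A$. Let $\Pi$ be the orthogonal projection on its range, and $\Pi'=I-\Pi$.

Fix a smooth $\theta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi(x)=\theta(|x|^2/(8n))\,x$. Then $\chi(x)=x$ for $|x|^2\le4n$, and $|\chi|\le\sqrt{8n}$. For $k\ge1$, the multilinear map $D^k\chi$ has norm at most $C_k$.

With independent Wiener processes $W$ and $W'$, the system is
$$\begin{aligned}dX_t&=-X_t\,dt+\sqrt2\,dW_t,\\ dY_t&=-2Y_t\,dt+2\sqrt2\,\eta\,OA[\chi(X_t),dW_t]+2\,dW'_t.\end{aligned}\tag{22}$$
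By (21), we can fix an absolute $\eta\in(0,1]$ such that, on $\mathcal G$, the off-diagonal block of $\sigma$ is 1-Lipschitz and has operator norm at most $\frac12$. The singular values of $\sigma$ then lie in $[\sqrt2-\frac12,\frac52]$. Thus (H1)–(H3) and (3) hold with $\Lambda=7$ and $\beta=\frac12$. The bounds on $D^k\sigma$ follow from (21).

### 7.2 Where the invariant law lives

Define $\gamma=\eta^2/(128K)$ and
$$v(z)=y-\eta\,OA\big(\chi(x)\otimes\chi(x)-I\big),\qquad\Delta(v)=|\Pi v|^2-|\Pi'v|^2,$$
$$\Omega=\big\{z:\ \Delta(v(z))\le\gamma n,\ \ |\Pi'v(z)|^2\le4n\big\},\qquad\varphi(z)=\theta\Big(\frac{\Delta(v(z))}{\gamma n}\Big)\,\theta\Big(\frac{|\Pi'v(z)|^2}{4n}\Big).$$
The function $\varphi$ takes values in $[0,1]$ and vanishes outside $\Omega$.

**Lemma 7.1.** *On $\mathcal G$, we have $\mathrm{Lip}(\varphi)\le CK/\sqrt n$ and $\int\varphi\,d\mu\ge9/10$.*

*Proof.* By (21), the map $z\mapsto v(z)$ is $C$-Lipschitz. On $\Omega$ we have $|v|^2=\Delta(v)+2|\Pi'v|^2\le9n$. Hence $|\nabla\varphi|\le C/(\gamma\sqrt n)$, which is the first assertion.

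Consider the stationary solution of (22) on $(-\infty,0]$. Then $X_t\sim\mathcal N(0,I)$, and Itô's formula gives
$$A(X_0\otimes X_0-I)=2\sqrt2\int_{-\infty}^0e^{2t}A[X_t,dW_t].$$
On the other hand,
$$Y_0=\Xi+2\sqrt2\,\eta\,O\int_{-\infty}^0e^{2t}A[\chi(X_t),dW_t],\qquad\Xi=2\int_{-\infty}^0e^{2t}dW'_t\sim\mathcal N(0,I_{2n}).$$
Without the truncation $\chi$, we would therefore have $v(X_0,Y_0)=\Xi$. With it, (21) gives
$$E|v(X_0,Y_0)-\Xi|^2\le C\,E\big[|X_0|^4\,1_{|X_0|^2>4n}\big]\le Ce^{-n/C}.$$

The variable $\Delta(\Xi)$ has mean $0$ and variance $4n$. The variable $|\Pi'\Xi|^2$ has mean $n$ and variance $2n$. Since $\gamma^2n$ is large, Chebyshev's inequality shows that, with probability at least $9/10$, the vector $v=v(X_0,Y_0)$ satisfies $\Delta(v)\le\gamma n/2$ and $|\Pi'v|^2\le2n$. In that case $\varphi=1$. □

### 7.3 What the method can reach

Fix the seed of the method, and answer $0$ to each of its requests for a value of $f$. We may suppose that it makes exactly $K$ evaluations of the system. Probabilities now refer to $(A,O)$, without conditioning on $\mathcal G$.

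**Lemma 7.2.** *If $z$ is a measurable function of the $K$ answers, then*
$$P(z\in\Omega)\le C\exp\big(-n/(CK^2)\big).$$

*Proof.*

*First step: the conditional law.* Apart from known terms and factors, the answer number $i$ is $OA[u_i,\xi_i]$. Here $u_i$ is a value or a directional derivative of $\chi$, and $(u_i,\xi_i)$ is determined by the earlier answers. Write $A[u_i,\xi_i]=A(B_i)$, where $B_i$ is symmetric and has rank at most $2$. Let $\mathcal F$ be the $\sigma$-algebra generated by the pairs $(A(B_i),OA(B_i))$, $i\le K$.

Given $\mathcal F$, the following properties hold:

- $A$ and $O$ are independent;
- $A$ has its Gaussian law conditioned on the observed values $A(B_i)$, the $B_i$ being regarded as fixed;
- $O$ is uniform among the isometries having the observed restriction to $H=\mathrm{span}\{A(B_i)\}$.

This follows by induction on the number of evaluations, as is usual for adaptive linear observations (compare [5]). Given the past, $B_i$ is fixed, so observing $A(B_i)$ conditions only $A$, by a linear constraint. Once this vector is known, observing its image conditions only $O$.

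*Second step: the remaining variance.* Write $z=(x,y)$. Given $\mathcal F$, the vector $\eta A(\chi(x)\otimes\chi(x)-I)$ is Gaussian with covariance $s^2I$, where
$$s^2=\eta^2\min_{B\in\mathrm{span}\{B_i\}}q\big(\chi(x)\otimes\chi(x)-B-I\big).$$
For such a $B$, the matrix $\chi(x)\otimes\chi(x)-B$ has rank at most $2K+1$. So $B'=\chi(x)\otimes\chi(x)-B-I$ has $n-2K-1$ eigenvalues equal to $-1$. Call the other ones $\lambda_1,\dots,\lambda_{2K+1}$. By the Cauchy–Schwarz inequality,
$$(n-2K-1)^2=\Big(\sum_i\lambda_i-\operatorname{tr}B'\Big)^2\le(2K+2)\,n^2q(B').$$
Since $2K+1\le n/2$, we obtain
$$s^2\ge\frac{\eta^2}{16K}=8\gamma.\tag{23}$$
Consequently $v(z)=w-sO\zeta$, where $w$ and $s$ are $\mathcal F$-measurable, and $\zeta\sim\mathcal N(0,I_n)$ is independent of $(\mathcal F,O)$.

*Third step: the variance cannot be compensated.* Put $\delta=\gamma/20$ and $k=\dim H\le K$. Decompose $w=w_1+w_2$, with $w_1\in OH$ and $w_2\perp OH$. Then $\Pi w_1=w_1$.

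Given $\mathcal F$, the restriction of $\Pi$ to $(OH)^\perp$ is the projection on a uniform subspace of dimension $n-k$, in a space of dimension $2n-k$. If $w_2\ne0$, the ratio $|\Pi w_2|^2/|w_2|^2$ thus has conditional mean at least $\frac12-\frac K{2n}$. We may suppose that $K/n\le\delta/2$. By concentration on the sphere and the Gaussian tail bounds [19], the following inequalities hold outside an event of probability at most $C\exp(-\delta^2n/C)$:
$$|\Pi w|^2-|\Pi'w|^2\ge-\delta|w|^2,\qquad|\zeta|^2\ge n/2,\qquad|\zeta\cdot O^*w|\le\delta\sqrt n\,|\Pi w|.$$

The first one implies $|\Pi w|^2\ge(1-2\delta)|\Pi'w|^2$. With the other two, we get
$$|\Pi v|^2=|O^*w-s\zeta|^2\ge|\Pi w|^2-2s\delta\sqrt n\,|\Pi w|+\frac{s^2n}2\ge(1-4\delta^2)|\Pi w|^2+\frac{s^2n}4.$$
Since $\Pi'v=\Pi'w$, inequality (23) gives
$$\Delta(v)\ge2\gamma n-3\delta|\Pi'v|^2.$$
If $|\Pi'v|^2\le4n$, the right side exceeds $\gamma n$. Thus $z\notin\Omega$ in every case. □

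### 7.4 End of the proof of Theorem 3.3

Consider the output point in case 1. In case 2, consider all the points at which $f$ is requested when every such request is answered by $0$. By Lemma 7.2 and a union bound, if $c$ is small enough, the probability that one of these points lies in $\Omega$ is at most $1/10$. This holds for each seed.

Since $P(\mathcal G)\ge9/10$, Fubini's theorem gives a realization of $(A,O)$ in $\mathcal G$ for which the same event has probability at most $1/9$ over the seed. Fix this system, and put $f_0=\varphi/\mathrm{Lip}(\varphi)$.

In case 1, Lemma 7.1 gives
$$\int\varphi\,d\mu-E\varphi(Z)\ge\frac9{10}-\frac19>\frac34.$$
This proves the bound in total variation. Testing against $f_0$ proves the bound for $\mathcal W_1$.

In case 2, run the method with the same seed on $f_0$ and on $-f_0$. With probability at least $8/9$, both runs receive only the value $0$ for the function, and so they give the same output. The two exact integrals differ by
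$$2\int f_0\,d\mu\ge\frac{\sqrt n}{CK}.$$
One of the two mean errors is therefore at least $c\sqrt d/K$, after decreasing $c$ if necessary. □

## 8 Conclusion

Under (H1)–(H3), the Euler scheme computes the invariant law with order one, up to a logarithm, and with an error constant of order $\sqrt d$. Lipschitz coefficients are enough for this. Among transpose-free methods with at most $c\sqrt d$ evaluations of the system, and with the number of values of $f$ allowed in Theorem 3.3, only logarithmic factors can be gained, even on smooth systems.

The lower bound says nothing about budgets much larger than $\sqrt d$. Nor does it apply when products with $\sigma^*$, or the whole matrix $\sigma$, are available at unit cost, since the subspace used in Section 7 is then no longer hidden. We do not know the optimal cost in these two situations.
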